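\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\Vo{V_{\perp}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Haus}{Haus}

\begin{document}
\title{Weak Stability of Density Ridges under Spectral Separation:\\
Curves and Hypersurfaces, but Nothing in Between}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which density ridges are stable when the Hessian that defines them does not converge. We consider densities on $\R^d$ that are log-concave after weighting with a fixed Gaussian kernel, and for which a fixed level separates the $s$ largest eigenvalues of the Hessian of the log-density from the others. For $1\le s\le d-1$, regular points of the $s$-dimensional ridge always persist under weak convergence within this class if and only if $s=1$ or $s=d-1$. In these cases we bound the displacement, with optimal exponents for $d\ge3$, and obtain finite-sample confidence bounds for the distance to the true ridge. In all other cases, a compact piece of the ridge of a generic Gaussian density, lying off two hyperplanes, can be moved arbitrarily close to any nearby continuous graph by an arbitrarily small change of the distribution.
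\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From Modes to Ridges}

The mode of a log-concave density is a stable object. Weak convergence of such densities implies locally uniform convergence in the interior of the support; see \citet{CS} and \citet{SHD}. So a unique interior mode of the limit is a limit of modes, whatever the second derivatives do. Ridges generalize modes. A point lies on the $s$-dimensional ridge if it is a mode in the directions of the $d-s$ smallest eigenvalues of the Hessian; see \citet{Eberly} and \citet{OE}.

The statistical theory of ridges rests on convergence of the Hessian. \citet[Theorem 4]{GPVW} bound the distance between two ridges by the $\cC^2$ distance of the densities, provided that the third derivatives are close as well. \citet{CGW} give confidence sets for the ridge of a smoothed density. The regions of \citet{Q21,Q23} cover the true ridge asymptotically. They require at least a H\"older continuous Hessian, together with undersmoothing or bias correction. Under a mere bound on the curvature, however, the Hessian at a point cannot be estimated uniformly.

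\citet{St} takes a different route. He defines ridges through a conditional covariance matrix, so that no derivatives appear. He also observes that a density whose logarithm has a bounded Hessian becomes log-concave when it is weighted with a Gaussian kernel of small fixed bandwidth. His algorithm finds ridges of dimension $d-1$ by log-concave mode estimation. In his examples it is insensitive to the bandwidth, but he points out that the accompanying intervals are not confidence regions.

This raises the question whether log-concavity can do for ridges what it does for modes. We show that, for densities whose Hessian eigenvalues are separated by a fixed level, the answer depends on the dimension of the ridge. It is positive at regular points of curves and hypersurfaces, for two unrelated reasons. This covers the filaments and walls of three-dimensional data. It is negative for all intermediate dimensions, starting with surfaces in $\R^4$, and already at Gaussian densities.

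\subsection{Ridge definitions}

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_A$ for the supremum over a set $A$, and $B(x,r)$ for the closed ball. The distance to the empty set is infinite. A symmetric matrix $H$ has eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_d(H)$. For fixed $1\le s\le d-1$, the columns of $\Vo(H)$ are orthonormal eigenvectors for the $d-s$ smallest ones.

\paragraph{Density function.}
Fix an open set $U\subset\R^d$ and numbers $c\ge0$ and $h>0$. Let $\cF$ be the class of probability densities $f$ on $\R^d$ such that $\ell=\log f\in\cC^2(U)$ and
\begin{itemize}
\item[(A1)] $\lambda_s(D^2\ell(x))>-c>\lambda_{s+1}(D^2\ell(x))$ for all $x\in U$,
\item[(A2)] $\lambda_1(D^2\ell(x))\le h^{-2}$ for all $x\in U$.
\end{itemize}
Condition (A2) says that $f$ times a Gaussian kernel of bandwidth $h$ is log-concave on convex subsets of $U$. Condition (A1) holds, for some $c$, near any point with a positive eigengap and $\lambda_{s+1}<0$. The restriction is that all densities under comparison share $U$ and $c$. We assume no modulus of continuity for the Hessian and no lower bound on it.

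\begin{defi}
Let $\ell\in\cC^2(U)$ satisfy (A1), and let $G=\Vo(D^2\ell)\Vo(D^2\ell)^\top D\ell$ be its projected gradient. The \emph{$s$-dimensional ridge} is
\[
 R_s(\ell)=\{x\in U: G(x)=0\}.
\]
A ridge point $x$ is \emph{regular} if $\ell$ is $\cC^3$ near $x$ and all eigenvalues of
\[
 J(x)=\Vo(D^2\ell(x))^\top DG(x)\,\Vo(D^2\ell(x))
\]
have negative real part. If $s<d-1$, we require in addition that $D\ell(x)\ne0$.
\end{defi}

For the Gaussian kernel with bandwidth $b\to0$, the conditional covariance matrix equals $b^2I+b^4D^2\ell+o(b^4)$; see \citet{St}. Hence, for $f\in\cF$, his ridge coincides with $R_s(\ell)$ on $U$. The condition on $J$ is weaker than the negative definiteness imposed in \citet[Definition 1]{Q26}.

\paragraph{Gaussian densities.}
Our basic example is the following.
\begin{itemize}
\item[(G)] $f_0=e^{\ell_0}$ is a centered Gaussian density with $D^2\ell_0=\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, where $0>\lambda_1>\dots>\lambda_d$ and $\lambda_s>-c>\lambda_{s+1}$.
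\end{itemize}
We write $x=(x',x'')\in\R^s\times\R^{d-s}$. The ridge of $\ell_0$ is the principal subspace $\{x''=0\}$, and its nonzero points are regular.

\subsection{Stable and unstable ridges}

We call $s$-dimensional ridges in $\R^d$ \emph{weakly stable} if the following holds for all $U$, $c$ and $h$. Whenever $f_0,f_1,f_2,\ldots\in\cF$ and the distribution of $f_k$ converges weakly to that of $f_0$,
\[
 \dist(x_0,R_s(\log f_k))\to0\qquad\text{for every regular point }x_0\in R_s(\log f_0).
\]

\begin{thm}\label{thm:main}
Let $1\le s\le d-1$. The $s$-dimensional ridges in $\R^d$ are weakly stable if and only if $s=1$ or $s=d-1$.
\end{thm}

Both directions follow from more precise statements. All proofs are in Appendix \ref{sec:proofs}.

\paragraph{Curves and hypersurfaces.}
Part (a) of the next theorem concerns arbitrary functions. So it also applies to ridges defined through the Hessian of $f$ instead of $\log f$, with (A1) imposed on that Hessian.

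\begin{thm}\label{thm:stable}
Let $s\in\{1,d-1\}$, let $\ell_0\in\cC^2(U)$ satisfy (A1), and let $K$ be a compact set of regular points of $R_s(\ell_0)$. There exist $C,\eta_0>0$ with the following properties.
\begin{itemize}
\item[(a)] If $\ell\in\cC^2(U)$ satisfies (A1) and $\|D\ell-D\ell_0\|_U\le\eta_0$, then
\[
 \sup_{x\in K}\dist(x,R_s(\ell))\le C\|D\ell-D\ell_0\|_U^{1/2}.
\]
\item[(b)] If $\ell_0$ and $\ell$ are logarithms of densities in $\cF$ and $\|\ell-\ell_0\|_U\le\eta_0$, then
\[
 \sup_{x\in K}\dist(x,R_s(\ell))\le C\|\ell-\ell_0\|_U^{1/4}.
\]
\end{itemize}
\end{thm}

For $d\ge3$, neither exponent can be improved.

\begin{thm}\label{thm:sharp}
Let $d\ge3$ and $s\in\{1,d-1\}$, and suppose (G) holds. Let $x_0$ be a ridge point whose first $\min(s,2)$ coordinates are nonzero. For every small $\delta>0$ there exists $C$ such that for all small $r>0$ there is a smooth function $\varphi$, supported in $B(x_0,2r)$, with
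\[
 |\varphi|\le Cr^4,\qquad \|D\varphi\|\le Cr^2,\qquad \|D^2\varphi\|\le\delta
 \qquad\text{and}\qquad R_s(\ell_0+\varphi)\cap B(x_0,r)=\emptyset .
\]
\end{thm}

\paragraph{Intermediate dimensions.}
In the remaining cases the position of the ridge can be prescribed. We denote the Hausdorff distance by $\Haus$.

\begin{thm}\label{thm:move}
Let $2\le s\le d-2$ and $U=\R^d$, and suppose (G) holds. Let $K\subset\{x'\in\R^s:x_1x_2\ne0\}$ be compact and nonempty. There exist $C,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$, every continuous $m:K\to\R^{d-s}$ with $\|m\|_K\le\delta$ and every $\eps>0$, there is a smooth log-concave density $f=e^\ell\in\cF$ such that
\[
 |\ell-\ell_0|+\|D\ell-D\ell_0\|\le\eps,\qquad \|D^2\ell-\Lambda\|\le C\delta\qquad\text{on }\R^d,
\]
and
\[
 \Haus\Bigl(R_s(\ell)\cap(K\times\R^{d-s}),\ \{(x',m(x')):x'\in K\}\Bigr)\le\eps .
\]
\end{thm}

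Here $m$ stays fixed as $\eps\to0$. The distributions converge in total variation and their ridges over $K$ converge as well, but to a set of our choice. The next theorem shows that instability is not special to Gaussian densities.

\begin{thm}\label{thm:remove}
Let $2\le s\le d-2$, let $\ell_0\in\cC^2(U)$ satisfy (A1), and let $x_0\in R_s(\ell_0)$. Suppose that $D\ell_0(x_0)$ is neither zero nor an eigenvector of $D^2\ell_0(x_0)$, and that the $d-s$ smallest eigenvalues of this matrix are not all equal. For every small $\delta>0$ there exist $r>0$ and smooth functions $\varphi_k$, supported in $B(x_0,\delta)$, such that $\varphi_k\to0$ and $D\varphi_k\to0$ uniformly, $\|D^2\varphi_k\|\le\delta$, and
\[
 R_s(\ell_0+\varphi_k)\cap B(x_0,r)=\emptyset\qquad\text{for all }k.
\]
\end{thm}

\paragraph{Methods and related work.}
For $s=1$, the gradient at a ridge point is an eigenvector of the Hessian, so the point is critical for $\|D\ell\|$ on a level set. This is the classical description of gradient extremals; see \citet{HNR} and \citet{BBMS}. It leads to a minimization problem without second derivatives.

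For $s=d-1$, we maximize a directional derivative of $\ell-\ell_0$ with a penalty as in \citet{Ek}. At the maximizer, $D^2\ell$ and $D^2\ell_0$ nearly share an eigenvector, however far apart the two matrices are. \citet{GH} find points with a prescribed principal direction on asymptotically constant graphs over $\R^2$, using the divergence theorem. The main step in our proof is to orient the eigenvectors at different maximizers consistently, which we do with a gradient flow.

For $2\le s\le d-2$, two of the linearized ridge equations can be made to see the trace-free Hessian of a function of two variables. There are doubly periodic functions for which this never vanishes. They underlie the recent smooth counterexamples to the Carath\'eodory and Loewner conjectures, which to our knowledge go back to L.~Alp\"oge; see \citet{AU}. We construct a loop of bounded functions whose trace-free Hessians omit a rotating ray, and add them as fast oscillations in the manner of convex integration; see \citet{Gr}.

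\section{Confidence Bounds}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f\in\cF$. In this section $U$ is bounded and $\alpha\in(0,1)$ is fixed. We write $P_f$ for the distribution of one observation, $\Pr_f$ for that of the sample, and $\hat P$ for the empirical measure. A statistic $\rho$ is an \emph{honest bound at $x_0$} if
\[
 \Pr\nolimits_f\bigl(\dist(x_0,R_s(\log f))\le\rho\bigr)\ge1-\alpha\qquad\text{for all }f\in\cF .
\]
A small value of $\rho$ certifies that the true, unsmoothed ridge has a point near $x_0$.

\paragraph{Construction.}
We use the neighborhood method of \citet{Do}. Put $b=(\log n/n)^{1/(d+4)}$ and consider the $N$ cubes $Q\subset U$ of the grid $b\mathbb Z^d$. With $t=\log(2(N+1)/\alpha)$, let
\[
 \hat\cF=\Bigl\{f\in\cF: |\hat P(Q)-P_f(Q)|\le\sqrt{2tP_f(Q)/n}+t/n\ \text{ for all these }Q\Bigr\}
\]
and
\[
 \hat\rho(x)=\sup_{f\in\hat\cF}\dist(x,R_s(\log f)),\qquad \sup\emptyset=0 .
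\]
This depends on the data through finitely many counts only, so it is measurable.

\begin{thm}\label{thm:stat}
For all $s$, all $n$ and all $f\in\cF$,
\[
 \Pr\nolimits_f\bigl(\dist(x,R_s(\log f))\le\hat\rho(x)\text{ for all }x\in U\bigr)\ge1-\alpha .
\]
Moreover, let $f_0\in\cF$ and $\ell_0=\log f_0$.
\begin{itemize}
\item[(a)] If $s\in\{1,d-1\}$ and $K$ is a compact set of regular points of $R_s(\ell_0)$, then for some $C$,
\[
 \Pr\nolimits_{f_0}\Bigl(\sup_{x\in K}\hat\rho(x)\le C(\log n/n)^{1/(2d+8)}\Bigr)\to1 .
\]
\item[(b)] In the setting of Theorem \ref{thm:sharp}, for each $\eps>0$ there is $a>0$ such that, for large $n$, every honest bound at $x_0$ satisfies $\Pr_{f_0}(\rho\ge an^{-1/(d+8)})\ge1-\alpha-\eps$.
\item[(c)] In the setting of Theorem \ref{thm:remove}, with (A2) strict at $x_0$, there is $r>0$ such that, for all $n$, every honest bound at $x_0$ satisfies $\Pr_{f_0}(\rho\ge r)\ge1-\alpha$.
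\end{itemize}
\end{thm}

The coverage is simultaneous in $x$. Hence $\hat\rho$ may be evaluated at the output of any ridge search, run on the same data with any bandwidth.

\section{Examples}

Two examples show in which respects Theorem \ref{thm:stable} cannot be strengthened.

\subsection{A positive eigengap is not enough}

Let $d=2$, $s=1$ and $p(y)=e^{-y^2}$. Let $q$ be smooth, even and compactly supported, with $q''(0)>1$ and $q''\le3/2$. For a small fixed $a>0$ and $\tau\to0$ consider
\[
 \ell(x)=\text{const}-x_1^2/2-x_2^2+\tau^2q(x_2/\tau)+a\tau^2\arctan(x_1)\,p(x_2/\tau).
\]
These log-densities are strictly concave and converge, with their gradients, to a Gaussian one with ridge $\{x_2=0\}$. Write $H=D^2\ell$. Off the axis $\{x_2=0\}$, the entry $H_{12}$ has the sign of $-x_2$. On the axis, $H_{12}=0$ and $H_{22}>H_{11}$. So the eigengap is positive everywhere.

Now let $x_1\ge1$. The product of the two coordinates of $D\ell$ has the sign of $x_2$, while the corresponding product for the leading eigenvector has the sign of $H_{12}$. This excludes ridge points off the axis. On the axis, $D\ell$ is an eigenvector for the smaller eigenvalue. So the ridge misses the whole half-plane $\{x_1\ge1\}$, and (A1) cannot be replaced by a positive eigengap.

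\subsection{Additional ridge points}

Suppose (G) holds, and let $x$ be close to a nonzero ridge point. Choose a rotation $O$ close to $I$ such that $\Lambda x\in O(\R^s\times\{0\})$. Take a compactly supported $\psi$ with small second derivatives, $D\psi(0)=0$ and $D^2\psi(0)=O\Lambda O^\top-\Lambda$. Then $x$ is a ridge point of $\ell_0+\tau^2\psi((\cdot-x)/\tau)$ for every $\tau>0$. So new ridge points can appear for every $s$, and the one-sided distance in Theorem \ref{thm:stable} cannot be replaced by the Hausdorff distance.

\subsection{Discussion}

Under (A1) and (A2), regular points of ridge curves and ridge hypersurfaces can be certified at a polynomial rate, although the Hessian cannot be estimated uniformly. For the intermediate dimensions, which are common in manifold learning, honest inference needs further assumptions, such as smoothness of the Hessian.

Two questions remain open here. The exponents in Theorem \ref{thm:stat}(a) and (b) do not match, so we have not found the optimal statistical rate. Furthermore, $\hat\rho$ is defined by an infinite-dimensional optimization, and we give no efficient algorithm for it.

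\appendix

\section{Auxiliary Results}

\subsection{Matrix Analysis}

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\begin{lem}\label{lem:matrix}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ have nonincreasing entries with $\lambda_s>\lambda_{s+1}$. There is a smooth map $H\mapsto N(H)\in\R^{s\times(d-s)}$, defined for symmetric $H$ near $\Lambda$, such that $\binom{N(H)}{I}$ and $\Vo(H)$ have the same column space. Thus $\Vo(H)^\top g=0$ if and only if
\[
 \Gamma(H,g):=g''+N(H)^\top g'=0 .
\]
The components of $\Gamma$, indexed by $s<i\le d$, satisfy
\begin{equation}\label{eq:lin}
 \Gamma_i(\Lambda+E,g)=g_i-w_i(g)^\top Ee_i+O(\|E\|^2\|g'\|),
 \qquad w_i(g):=\sum_{l\le s}\frac{g_l}{\lambda_l-\lambda_i}\,e_l .
\end{equation}
\end{lem}

\begin{proof}
Because of the eigengap, the spectral projection is smooth near $\Lambda$. This gives $N$, with $N(\Lambda)=0$. In block notation, invariance of the column space under $H$ reads $H_{11}N+H_{12}=N(H_{21}N+H_{22})$. For $H=\Lambda+E$ this yields $(\lambda_l-\lambda_i)N_{li}=-E_{li}+O(\|E\|^2)$.
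\end{proof}

We will also use that the Cauchy matrix $\bigl((\lambda_l-\lambda_i)^{-1}\bigr)$, formed with two distinct values $\lambda_l$, $l\le s$, and two distinct values $\lambda_i$, $i>s$, is invertible.

\subsection{From probabilities to gradients}

\begin{lem}\label{lem:grad}
Let $f_0=e^{\ell_0}\in\cF$ and $a>0$. Let $A'\subset U$ be compact, and let $A$ be a compact subset of its interior. There exist $C,b_0>0$ with the following property. If $0<b\le b_0$ and $f=e^\ell\in\cF$ satisfies $|P_f(Q)/P_{f_0}(Q)-1|\le ab^2$ for all cubes $Q\subset A'$ of the grid $b\mathbb Z^d$, then $\|D\ell-D\ell_0\|_A\le Cb$.
\end{lem}

\begin{proof}
Put $\varphi=\ell-\ell_0$ and $r=\sqrt d\,b$. By (A2), $D^2\varphi\le MI$ on $A'$, with $M>0$ independent of $f$. Let $b$ be so small that $ab^2\le1/2$ and $A'$ contains the $5r$-neighborhood of $A$. The ratio $P_f(Q)/P_{f_0}(Q)$ is an average of $e^\varphi$ over $Q$. So each cube $Q\subset A'$ contains a point where $|\varphi|\le2ab^2$. We call such points good.

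Let $\dist(x,A)\le r$, and write $D\varphi(x)=\|D\varphi(x)\|u$ with a unit vector $u$. For a good point $y$ within distance $r$ of $x-2ru$, Taylor's formula gives
\[
 -2ab^2\le\varphi(y)\le\varphi(x)-r\|D\varphi(x)\|+9Mr^2/2 .
\]
Hence $\psi=\varphi+2ab^2+9Mr^2/2$ satisfies $r\|D\psi\|\le\psi$ on the $r$-neighborhood of $A$. Every $x\in A$ is within distance $r$ of a good point. Gronwall's inequality on the segment between them gives $\psi(x)\le e\,(4ab^2+9Mr^2/2)$. So $\|D\varphi(x)\|\le\psi(x)/r\le Cb$.
\end{proof}

\subsection{A loop of functions without umbilics}

For a real function $F(t,z)$ on $\R^2$, let
\[
 \cD F=(\partial_t+\ii\partial_z)^2F=F_{tt}-F_{zz}+2\ii F_{tz}.
\]

\begin{lem}\label{lem:loop}
There is a smooth real function $\Phi(\theta,t,z)$, which is $2\pi$-periodic in $\theta$ and bounded together with each of its derivatives, such that
\[
 |\cD\Phi(\theta,t,z)-re^{\ii\theta}|\ge1\qquad\text{for all }\theta,t,z\in\R\text{ and }r\ge0 .
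\]
\end{lem}

\begin{proof}
Let $\cC_b^2$ be the Banach space of $\cC^2$ functions on $\R^2$ that are bounded together with their derivatives up to order two. The \emph{margin}
\[
 \omega(\theta,F)=\inf\{|\cD F(t,z)-re^{\ii\theta}|:(t,z)\in\R^2,\ r\ge0\}
\]
is continuous on $\R\times\cC_b^2$. Put $\theta_0=-\pi/2$ and $\cO=\{F:\omega(\theta_0,F)>0\}$. If $M$ is an affine map whose linear part is within $\eta\le1$ of $I$, then
\begin{equation}\label{eq:affine}
 |\cD(F\circ M)-(\cD F)\circ M|\le C\eta\|F\|_{\cC_b^2}.
\end{equation}

\emph{Step 1: Periodic functions in $\cO$.} For $0<\eps\le1$ let
\[
 F_\eps(t,z)=-\cos t-\eps\cos z+2\eps\sin t\sin z+\tfrac14\eps^2\sin2t\sin2z .
\]
Then
\[
 \cD F_\eps=\cos t-\eps\cos z+2\ii\,(2\eps\cos t\cos z+\eps^2\cos2t\cos2z).
\]
Where the real part vanishes, the imaginary part equals
\[
 2\eps^2\bigl(1+\eps^2(4\cos^4z-2\cos^2z)\bigr)\ge3\eps^2/2 .
\]
By periodicity, $F_\eps\in\cO$. The function $F_1$ is even and symmetric in $t$ and $z$. Exchanging $t$ and $z$ only changes the sign of the real part of $\cD F$, so it preserves $\cO$.

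\emph{Step 2: Shears.} Let $\chi(t)\in[0,1]$ be smooth and $\pi$-periodic, equal to $1$ where $|\cos t|\le1/2$ and equal to $0$ near $\pi\mathbb Z$. Put
\[
 \tilde F=-\cos t+\chi(t)\,(F_\eps+\cos t).
\]
A function $F$ on the segment from $F_\eps$ to $\tilde F$ agrees with $F_\eps$ where $|\cos t|\le1/2$, and it satisfies $|\operatorname{Re}\cD F|\ge1/2-C\eps$ elsewhere. Fix $\eps$ small. Then $F_1$ is joined to $\tilde F$ by a fixed path in $\cO$.

Let $S(t,z)=(t,z+\eta t)$ with $|\eta|$ small. For $k\in\mathbb Z$, choose $c_k\in[0,2\pi)$ congruent to $\eta k\pi$ modulo $2\pi$. For $0\le u\le1$ define
\[
 \tilde F^u(t,z)=\tilde F\bigl(t,\ z+u\,(\eta(t-k\pi)+c_k)\bigr)\qquad\text{if }k\pi\le t\le(k+1)\pi .
\]
This function is smooth, because $\tilde F$ does not depend on $z$ near the lines $t\in\pi\mathbb Z$. The shifts are bounded uniformly in $k$, so $u\mapsto\tilde F^u$ is continuous in $\cC_b^2$. It joins $\tilde F$ to $\tilde F\circ S$. The fixed path, composed with $S$ and reversed, then leads to $F_1\circ S$.

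By \eqref{eq:affine}, applied on each strip, the resulting path from $F_1$ to $F_1\circ S$ has norms bounded above and margins bounded away from zero, uniformly for small $\eta$. By symmetry, the same holds for the shears $(t,z)\mapsto(t+\eta z,z)$.

\emph{Step 3: Rotations.} The rotation by the angle $-\beta$ is a product of shears,
\[
 M_\beta=S_1S_2S_1,\qquad
 S_1=\begin{pmatrix}1&\tan(\beta/2)\\0&1\end{pmatrix},\quad
 S_2=\begin{pmatrix}1&0\\-\sin\beta&1\end{pmatrix}.
\]
Take the paths of Step 2 for $S_1$, $S_2$ and $S_1$, and compose them with $I$, $S_1$ and $S_2S_1$, respectively. Together they join $F_1$ to $F_1\circ M_\beta$. For small $\beta>0$ they stay in $\cO$, by \eqref{eq:affine}.

Since $\cD(F\circ M_\beta)=e^{2\ii\beta}(\cD F)\circ M_\beta$, the map $(\theta,F)\mapsto(\theta+2\beta,F\circ M_\beta)$ preserves the margin. In particular, for small $\beta$,
\[
 \omega(\theta,F_1\circ M_\beta)=\omega(\theta-2\beta,F_1)>0\qquad\text{for }\theta_0\le\theta\le\theta_0+2\beta .
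\]
So $(\theta_0,F_1)$ is joined to $(\theta_0+2\beta,F_1\circ M_\beta)$ within $\{\omega>0\}$, with $\theta$ nondecreasing. Take $\beta=\pi/n$ for a large integer $n$, and concatenate $n$ successive images of this path under the above map. As $F_1$ is even, we obtain a path from $(\theta_0,F_1)$ to $(\theta_0+2\pi,F_1)$.

The margin is bounded away from zero on this compact path. So we can perturb $\theta$ to be strictly increasing, with the same endpoints, and use it as the parameter. Extend the path periodically. Each derivative in $(t,z)$ is bounded uniformly along it. Convolution in $\theta$ with a narrow smooth kernel and multiplication by a large constant give $\Phi$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We write $g=D\ell$ and $H=D^2\ell$, and $g_0$, $H_0$ for the derivatives of $\ell_0$. The constant $C$ may change from line to line.

\subsection{Curves and hypersurfaces}

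In Theorem \ref{thm:stable}(a) we may assume that $\eta:=\|g-g_0\|_U$ is positive.

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:stable}(a) for $s=1$}}]
Let $x_0\in K$ and $\lambda=\lambda_1(H_0(x_0))>-c$. After adding constants, we may assume that $\ell(x_0)=\ell_0(x_0)=0$. The function $w=\|g_0\|^2/2-\lambda\ell_0$ has gradient $(H_0-\lambda I)g_0$, which vanishes at $x_0$. With $\Vo=\Vo(H_0)$, the projected gradient $G_0$ satisfies
\[
 (H_0-\lambda I)G_0=\Vo\Vo^\top Dw .
\]
We differentiate this at $x_0$, where $G_0=Dw=0$, and obtain
\[
 \Vo^\top D^2w\,\Vo=-\Delta J,\qquad \Delta:=\lambda I-\Vo^\top H_0\Vo>0 .
\]
The symmetric matrix $\Delta^{-1/2}\Vo^\top D^2w\,\Vo\Delta^{-1/2}$ is similar to $-J$, so it is positive definite. Hence $D^2w(x_0)$ is positive definite on the orthogonal complement of $g_0(x_0)\ne0$. For large $L$, it follows that $D^2w+Lg_0g_0^\top$ is positive definite at $x_0$. This is the Hessian of $W_0=w+L\ell_0^2/2$ at its critical point $x_0$. So there are $a,r_0>0$ with
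\[
 W_0(x)\ge W_0(x_0)+a\|x-x_0\|^2\qquad\text{on }B(x_0,r_0)\subset U .
\]
By continuity and compactness, $L$, $a$ and $r_0$ can be chosen uniformly for $x_0\in K$.

Now put $W=\|g\|^2/2-\lambda\ell+L\ell^2/2$. On $B(x_0,r_0)$ we have $|\ell-\ell_0|\le r_0\eta$, and so $|W-W_0|\le C_1\eta$. Let $r=(3C_1\eta/a)^{1/2}$, which is at most $r_0$ for small $\eta$. The minimum of $W$ over $B(x_0,r)$ is attained at an interior point $x$. There,
\[
 0=DW(x)=H(x)g(x)-(\lambda-L\ell(x))\,g(x).
\]
For small $\eta$ we have $\lambda-L\ell(x)>-c$. By (A1), $g(x)$ is therefore orthogonal to the eigenvectors for the $d-1$ smallest eigenvalues. So $x\in R_1(\ell)$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:stable}(a) for $s=d-1$}}]
We use Lemma \ref{lem:orient}, stated below. By compactness it suffices to treat the points $x_1\in K\cap B(x_0,\rho_1/4)$ for a single $x_0\in K$. The function $\gamma_0=v_0^\top g_0$ is $\cC^1$ and vanishes at $x_1$. Its derivative there in the direction $v_0(x_1)$ is $J(x_1)\le-2a$, where $a>0$ depends only on $\ell_0$ and $K$. Put $p_\pm=x_1\mp L\sqrt\eta\,v_0(x_1)$. For fixed $L$ and small $\eta$,
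\[
 \pm\gamma_0(p_\pm)\ge aL\sqrt\eta .
\]
The lemma provides points $x_\pm$ within $2\sqrt\eta$ of $p_\pm$ such that
\[
 |v(x_\pm)^\top g(x_\pm)-\gamma_0(p_\pm)|\le C\sqrt\eta ,
\]
with $C$ independent of $L$. If $L>C/a$, the continuous function $v^\top g$ changes sign on the segment from $x_-$ to $x_+$. Its zero is a ridge point within distance $(L+2)\sqrt\eta$ of $x_1$.
\end{proof}

\begin{lem}\label{lem:orient}
Let $s=d-1$, and let $\ell_0$ satisfy (A1) and be $\cC^3$ near $x_0$. Let $v_0$ be a $\cC^1$ field of unit eigenvectors for $\lambda_d(H_0)$ near $x_0$. There exist $\rho_1,C,\eta_0>0$ with the following property. Suppose that $\ell\in\cC^2(U)$ satisfies (A1) and $\|g-g_0\|_U\le\eta$, where $0<\eta\le\eta_0$. Then there is a continuous field $v$ of unit eigenvectors for $\lambda_d(H)$ on $B=B(x_0,\rho_1)$ such that, for each $p\in B(x_0,\rho_1/2)$, some $x\in B$ satisfies
\[
 \|x-p\|\le2\sqrt\eta\qquad\text{and}\qquad\|v(x)-v_0(p)\|\le C\sqrt\eta .
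\]
\end{lem}

\begin{proof}
We may assume that $x_0=0$ and $v_0(0)=e_d$. For some $\gamma>0$, the matrix $A=H_0(0)+cI$ has an eigenvalue at most $-\gamma$ with eigenvector $e_d$, and its other eigenvalues are at least $\gamma$. Choose $\rho>0$ such that $\ell_0$ is $\cC^3$ near $B(0,2\rho)\subset U$ and $\|H_0-H_0(0)\|\le\gamma/8$ on this ball. Choose $\rho_1\le\rho/4$ such that $\|A\|\rho_1\le\gamma\rho/8$ and $\|v_0-e_d\|\le1/4$ on $B$. For $x\in B$, we study
\[
 u_x(z)=\ell(z)-\ell(x)-g(x)^\top(z-x)+c\|z-x\|^2/2
\]
on the cylinder $Z=\{z:\|z'\|\le\rho,\ |z_d|\le\rho\}$. For small $\eta$,
\begin{equation}\label{eq:block}
 \|Du_x(z)-Az\|\le\|A\|\rho_1+\gamma\rho/4+2\eta\le\gamma\rho/2\qquad\text{for }z\in Z .
\end{equation}

\emph{Step 1: The only critical point of $u_x$ in $Z$ is $x$.} On $\partial Z$ we have $\|Az\|\ge\gamma\rho$. By \eqref{eq:block} and homotopy invariance, the Brouwer degree of $Du_x$ on $Z$ at $0$ is the sign of $\det A$, that is, $-1$. By (A1), the Jacobian $\det(H+cI)$ of $Du_x$ is negative everywhere. So each zero contributes $-1$ to the degree, and there is only one.

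\emph{Step 2: Labels.} Let $S=\{(x,z)\in B\times Z:u_x(z)<0\}$. For $(x,z)\in S$, follow the flow of $-Du_x$ from $z$. By \eqref{eq:block}, $\|z'\|$ is strictly decreasing where $\|z'\|=\rho$, and $|z_d|$ is strictly increasing where $|z_d|=\rho$. By Step 1, $\|Du_x\|$ is bounded away from zero on $Z\cap\{u_x\le u_x(z)\}$. So the trajectory leaves $Z$ in finite time, and it does so transversally through one of the faces $z_d=\pm\rho$. We call this sign the label of $(x,z)$. By continuous dependence of the trajectory on $(x,z)$, the label is locally constant on $S$.

Consider the cones of descent directions,
\[
 Y=\{(x,w)\in B\times\R^d:w^\top(H(x)+cI)w<0\}.
\]
As $H$ is continuous, each element of $Y$ has a connected neighborhood and a $t_0>0$ such that $(x,x+tw)\in S$ for all $(x,w)$ in this neighborhood and all $0<t<t_0$. So the label of $(x,x+tw)$ for small $t>0$ defines a locally constant function $\sigma:Y\to\{-1,1\}$.

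The eigenvalue $\lambda_d(H)$ is simple, so it has a continuous field $v$ of unit eigenvectors on the ball $B$. By (A1), $Y$ is the union of the two sets $Y_\pm=Y\cap\{\pm w^\top v(x)>0\}$. Each of them is connected, because we can shrink the component of $w$ orthogonal to $v(x)$ to zero. Hence $\sigma$ is constant on $Y_+$ and on $Y_-$.

\emph{Step 3: Penalized maxima.} Let $\|p\|\le\rho_1/2$ and $e=\pm v_0(p)$. The function $\psi=e^\top(g-g_0)$ is bounded by $\eta$. Let $x$ maximize $\psi(z)-\sqrt\eta\,\|z-p\|$ over $Z$. Comparison with $z=p$ shows that $\|x-p\|\le2\sqrt\eta$. So $x\in B$ for small $\eta$. Moreover,
\begin{equation}\label{eq:ekeland}
 \psi(z)-\psi(x)\le\sqrt\eta\,\|z-x\|\qquad\text{for all }z\in Z .
\end{equation}
In particular, $\|(H(x)-H_0(x))e\|=\|D\psi(x)\|\le\sqrt\eta$. With $\lambda=\lambda_d(H_0(p))\le-c-7\gamma/8$, we get $\|(H(x)-\lambda I)e\|\le C\sqrt\eta$. All eigenvalues of $H(x)$ but the smallest exceed $-c$. Therefore
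\begin{equation}\label{eq:eigen}
 \|e-(e^\top v(x))\,v(x)\|\le C\sqrt\eta .
\end{equation}

On $Z$ we have $e^\top(H_0+cI)e\le-5\gamma/8$. Together with \eqref{eq:ekeland}, this shows for small $\eta$ that
\[
 \frac{d}{dt}u_x(x+te)\le-5\gamma t/8+\sqrt\eta\,t\le-\gamma t/2
\]
as long as $t\ge0$ and $x+te\in Z$. So $(x,e)\in Y$, and $(x,x+te)\in S$ for all these $t>0$. Since $\|x\|\le\rho/4$ and $\|e\mp e_d\|\le1/4$, the ray leaves $Z$ through the face $z_d=\pm\rho$. The label is constant along the ray, so $\sigma(x,e)=\pm1$.

Thus $\sigma$ takes both values. After replacing $v$ by $-v$ if necessary, we have $\sigma=\pm1$ on $Y_\pm$. For any $p$, the choice $e=v_0(p)$ now gives $e^\top v(x)>0$, and \eqref{eq:eigen} completes the proof.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:stable}(b)}}]
Let $A\subset U$ be a compact neighborhood of $K$. Lemma \ref{lem:grad} applies with $a=2$ and $b=\|\ell-\ell_0\|_U^{1/2}$, if this is positive and small. So $\|g-g_0\|_A\le Cb$. Now use part (a) on the interior of $A$.
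\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:sharp}}}]
Let $\kappa(x)=\kappa_1((x-x_0)/r)$, where $\kappa_1$ is a smooth cutoff that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Put $\tau=Lr^2$. We first choose $a>0$ small, then $L$ large, and finally $r$ small, with $Lr\le1$. Both functions $\varphi$ below satisfy $|\varphi|\le C\tau^2$, $\|D\varphi\|\le C\tau$ and $\|D^2\varphi\|\le Ca$. Within this proof, $C$ does not depend on $L$ or $r$. We work on $B(x_0,r)$, where $\ell=\ell_0+\varphi$ satisfies $\|g-\Lambda x_0\|\le Cr$.

\emph{The case $s=1$.} Let $\vartheta=(x_1+x_2)/\tau$ and
\[
 \varphi=\tau^2\kappa\,a\,(2+x_3/r)\sin\vartheta .
\]
Then $|H_{21}|\ge a|\sin\vartheta|$ and $H_{31}=aLr\cos\vartheta$, so that $|H_{21}|+|H_{31}|\ge aLr$. At a ridge point, $Hg=\lambda_1(H)g$. Since $|g_1|$ is bounded below and $|g_i|\le Cr$ for $i\ge2$, this implies $|H_{21}|+|H_{31}|\le Cr$. For large $L$, this is impossible.

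\emph{The case $s=d-1$.} We use Lemma \ref{lem:matrix} and identify $\R^s$ with $\R^s\times\{0\}$. Let $\Lambda'=\diag(\lambda_1,\dots,\lambda_s)$ and $w=w_d(\Lambda x_0)$. The vectors $w$ and $\tilde w=(\Lambda'-\lambda_dI)^{-1}w$ are linearly independent, because the first two coordinates of $w$ are nonzero. Choose $\xi=(\xi',1)$ with $\xi^\top w=0$ and $\xi^\top\tilde w=1$.

For small $t$, let $\lambda_d+\nu$ be the smallest eigenvalue of $\Lambda+t\xi\xi^\top$. Then $\nu=t+O(t^2)$, and the eigenvector equation gives $N=-\nu(\Lambda'-(\lambda_d+\nu)I)^{-1}\xi'$. Hence
\[
 \Gamma(\Lambda+t\xi\xi^\top,\Lambda x_0)=-\nu\bigl(\xi^\top w+\nu\,\xi^\top\tilde w+O(\nu^2)\bigr)\le-t^2/2 .
\]
Let $\vartheta=\xi^\top x/\tau$ and
\[
 \varphi=\tau^2\kappa\,(a\sin\vartheta+\beta\sin2\vartheta),\qquad
 \beta(x)=\frac{a\,w^\top(x-x_0)}{16r\|w\|}.
\]
Then $D^2\varphi=t\xi\xi^\top+E$, where
\[
 t=-(a+8\beta\cos\vartheta)\sin\vartheta,\qquad
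 E=2\tau\cos2\vartheta\,(\xi\,D\beta^\top+D\beta\,\xi^\top).
\]
We have $\|E\|\le CLr$ and $w^\top Ee_d=a\|w\|Lr\cos(2\vartheta)/8$. Since $|t|\ge a|\sin\vartheta|/2$, we also have $\cos2\vartheta\ge1-8t^2/a^2$. The derivative of $N$ at $\Lambda+t\xi\xi^\top$ differs from that at $\Lambda$ by $O(t)$. So
\[
 \Gamma(H,g)\le-\frac{t^2}2-\frac{a\|w\|Lr}8\Bigl(1-\frac{8t^2}{a^2}\Bigr)+C\bigl(|t|Lr+L^2r^2+r\bigr).
\]
As $C|t|Lr\le t^2/4+C^2L^2r^2$, this is negative for large $L$ and small $r$.
\end{proof}

\subsection{Intermediate dimensions}

Both proofs use the following observation. Suppose that a map $T$ into $\R^2$ satisfies
\begin{equation}\label{eq:phase}
 DT\,w_j=(1,1)^\top,\quad DT\,e_j=(1,-1)^\top,\quad DT\,w_k=(1,0)^\top,\quad DT\,e_k=(0,2)^\top .
\end{equation}
Let $\Phi$ be as in Lemma \ref{lem:loop}, and let $D^2\Phi$ be its Hessian in $(t,z)$. Then $E=DT^\top D^2\Phi\,DT$ satisfies
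\begin{equation}\label{eq:umbilic}
 w_j^\top Ee_j+\ii\,w_k^\top Ee_k=\cD\Phi .
\end{equation}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:move}}}]
By extension and approximation, we may assume that $m=(m_{s+1},\dots,m_d)$ is smooth on $\R^s$. After multiplying $\delta$ by a constant, we may assume that $|\lambda_d|\,\|m\|\le\delta$ everywhere. It suffices to prove the claim for $\eps\le\delta^2$ and with $C\eps$ in place of $\eps$. No constant $C$ below depends on $\delta$, $\eps$ or $m$, and $\delta$ is small throughout.

Let $Q=K\times\{\|x''\|\le1\}$. Let $\kappa$ be a smooth cutoff that equals $1$ on $Q$ and has compact support in $\{x_1x_2\ne0\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Write $w_i=w_i(\Lambda x)$, which depends on $x'$ only. The linearized ridge equations are $L_i\varphi=0$, where
\[
 L_i\varphi=\lambda_ix_i-w_i^\top D^2\varphi\,e_i,\qquad s<i\le d .
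\]
Put $j=s+1$ and $\varphi_j=0$. For $k=j+1,\dots,d$ we construct $\varphi_k=\varphi_{k-1}+\psi_k$. The first increment moves the coordinates $j$ and $j+1$ of the ridge, and each later one moves the coordinate $k$.

\emph{Step 1: Phase.} For $l=1,2$, the derivative of $\log|x_l|$ along $w_i$ is the constant $\lambda_l/(\lambda_l-\lambda_i)$. The matrix of these numbers for $i\in\{j,k\}$ is invertible. So there are linear combinations $p_j,p_k$ of $\log|x_1|$ and $\log|x_2|$ with $w_i^\top Dp_{i'}=1\{i=i'\}$ for $i,i'\in\{j,k\}$. The map
\[
 T=(p_j+p_k+x_j,\ p_j-x_j+2x_k)
\]
satisfies \eqref{eq:phase}, and $DT\,e_i=0$ for all other $i>s$.

\emph{Step 2: Amplitude and direction.} Define the smooth functions
\begin{align*}
 \zeta&=L_j\varphi_{k-1}+\ii\lambda_kx_k, &
 \mu&=1\{k=j+1\}\,\lambda_jm_j+\ii\lambda_km_k,\\
 \tilde\zeta&=\zeta-\chi\Bigl(\frac{|\zeta|}{2\delta}\Bigr)\mu, &
 a&=2\delta\,\chi\Bigl(\frac{|\zeta|}{4\delta}\Bigr)\Bigl(1-\chi\Bigl(\frac{|\tilde\zeta|}{\eps}\Bigr)\Bigr),
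\end{align*}
and let $\theta=\arg\tilde\zeta$. Note that $|\mu|\le\delta$ and that $a$ vanishes near the zeros of $\tilde\zeta$. Put $M=\sup|\cD\Phi|$ and $c_0=1/(M+1)$. We claim that, for all $t$ and $z$,
\begin{equation}\label{eq:margin}
 |\zeta-a\,\cD\Phi(\theta,t,z)|\ge c_0\delta\qquad\text{unless}\qquad|\zeta-\mu|\le2\eps .
\end{equation}
Lemma \ref{lem:loop} gives $|\tilde\zeta-a\cD\Phi|\ge a$. There are three cases.
\begin{itemize}
\item If $|\zeta|\ge4\delta$, then $\tilde\zeta=\zeta$, and the left side is at least $\max(a,4\delta-Ma)\ge c_0\delta$.
\item If $|\zeta|<4\delta$ and $|\tilde\zeta|\ge2\eps$, then $a=2\delta$, and the left side is at least $a-|\mu|\ge\delta$.
\item If $|\tilde\zeta|<2\eps$, then $|\zeta|\le2\eps+\delta\le2\delta$. So $\tilde\zeta=\zeta-\mu$, and we are in the excluded case.
\end{itemize}

\emph{Step 3: Oscillation.} The function
\[
 \psi_k=\tau^2\kappa\,a\,\Phi(\theta,T/\tau)
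\]
is smooth and compactly supported. The functions $\kappa$, $a$, $\theta$ and $T$ do not depend on $\tau$. So, as $\tau\to0$, each of $\psi_k$, $D\psi_k$ and $D^2\psi_k-\kappa a\,DT^\top D^2\Phi\,DT$ tends to zero uniformly. By \eqref{eq:umbilic}, we can fix $\tau$ such that $|\psi_k|+\|D\psi_k\|\le\eps$ and $\|D^2\psi_k\|\le C\delta$, and such that on $Q$,
\begin{align}
 |L_i\varphi_k-L_i\varphi_{k-1}|&\le\eps\qquad\text{for }i\ne j,k,\label{eq:others}\\
 |L_j\varphi_k+\ii L_k\varphi_k-(\zeta-a\cD\Phi)|&\le d\eps .\label{eq:pair}
\end{align}
For \eqref{eq:pair} we used that $|L_k\varphi_{k-1}-\lambda_kx_k|\le(d-1)\eps$, by \eqref{eq:others} for the earlier increments.

\emph{Step 4: Induction.} We show that for $x\in Q$ and $j<k\le d$,
\begin{equation}\label{eq:induction}
 \max_{j\le i\le k}|L_i\varphi_k(x)|\le2^{-k}c_0\delta
 \quad\Longrightarrow\quad
 \max_{j\le i\le k}|\lambda_i(x_i-m_i(x'))|\le2\eps .
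\end{equation}
Suppose the left side holds. Since $\eps\le\delta^2$, \eqref{eq:pair} gives $|\zeta-a\cD\Phi|<c_0\delta$. So $|\zeta-\mu|\le2\eps$, by \eqref{eq:margin}. For $k=j+1$, this proves \eqref{eq:induction}. For $k>j+1$, it gives the required bound for $i=k$, and also $|L_j\varphi_{k-1}|\le2\eps$. By \eqref{eq:others}, $|L_i\varphi_{k-1}|\le2^{-k}c_0\delta+\eps$ for $j<i<k$. So the left side of \eqref{eq:induction} holds for $k-1$, and the remaining bounds follow by induction.

\emph{Step 5: The ridge.} Let $\ell=\ell_0+\varphi_d-\log\int f_0e^{\varphi_d}$. It satisfies the stated bounds, so $e^\ell$ is log-concave and belongs to $\cF$. By \eqref{eq:lin}, uniformly on $K\times\R^{d-s}$,
\[
 \Gamma_i(H,g)=L_i\varphi_d+O(\delta^2)=\lambda_ix_i+O(\delta).
\]
Hence every ridge point in $K\times\R^{d-s}$ lies in $Q$ and satisfies the left side of \eqref{eq:induction} for $k=d$. It therefore satisfies $\|x''-m(x')\|\le C\eps$. Conversely, for each $x'\in K$, the continuous map $x''\mapsto(x_i-\Gamma_i/\lambda_i)_{i>s}$ sends the unit ball into itself. By Brouwer's theorem it has a fixed point, which is a ridge point above $x'$.
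\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:remove}}}]
Choose orthonormal coordinates such that $H_0(x_0)=\Lambda$ is as in Lemma \ref{lem:matrix}. Put $j=s+1$, $k=d$ and $w_i=w_i(g_0(x_0))$. The vector $g_0(x_0)$ lies in $\R^s\times\{0\}$ and has nonzero coordinates for two distinct eigenvalues. Since $\lambda_j\ne\lambda_k$, the vectors $w_j,w_k,e_j,e_k$ are linearly independent. So there is a linear map $T$ with \eqref{eq:phase}.

Let $\kappa\in[0,1]$ be a smooth cutoff that is supported in $B(x_0,\delta)$ and equals $1$ near $x_0$. Put $\varphi=\tau^2\kappa\,a\,\Phi(0,T/\tau)$ with a constant $a>0$, and $\ell=\ell_0+\varphi$. For small $a$ and $\tau$ we have $\|D^2\varphi\|\le\delta$, so $\ell$ satisfies (A1) if $\delta$ is small. By \eqref{eq:lin} and \eqref{eq:umbilic}, uniformly on $B(x_0,r)$,
\[
 \Gamma_j(H,g)+\ii\,\Gamma_k(H,g)=-a\,\cD\Phi+O(a^2)+o(1)\qquad\text{as }r,\tau\to0 .
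\]
Since $|\cD\Phi|\ge1$, we can fix $a$ and then $r$ such that this has no zero for all small $\tau$. Any sequence of such $\tau$ tending to zero gives the claim.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:main}}}]
Let $s\in\{1,d-1\}$, and let $A\subset A'\subset U$ be closed balls around $x_0$ with different radii. For fixed $b$, weak convergence implies that $f_k$ satisfies the hypothesis of Lemma \ref{lem:grad} with $a=1$ for all large $k$. As $b$ is arbitrary, $D\log f_k\to D\log f_0$ uniformly on $A$. Now apply Theorem \ref{thm:stable}(a) on the interior of $A$.

For $2\le s\le d-2$, apply Theorem \ref{thm:move} to a ball $K$ with center $x'$, a constant $m\ne0$ and $\eps\to0$. The resulting densities converge to $f_0$ in total variation, and their ridges stay away from the regular point $(x',0)$.
\end{proof}

\subsection{Confidence Bounds}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:stat}}}]
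By Bernstein's inequality, the true density violates each inequality in the definition of $\hat\cF$ with probability at most $2e^{-t}$. So it belongs to $\hat\cF$ with probability at least $1-\alpha$. This proves the first claim.

(a) Choose compact sets $A$ and $A'$ as in Lemma \ref{lem:grad}, with $K$ in the interior of $A$. For cubes $Q\subset A'$ we have $P_{f_0}(Q)\ge b^d/C$. Moreover, $t\le C\log n$ and $\log n/n=b^{d+4}$. We apply Bernstein's inequality with $t+\log n$ in place of $t$. It shows that, with probability tending to one, $|\hat P(Q)/P_{f_0}(Q)-1|\le Cb^2$ for all these cubes.

Every $f\in\hat\cF$ satisfies $P_f(Q)\le2\hat P(Q)+4t/n$. On the above event, it follows that $P_f(Q)\le CP_{f_0}(Q)$. The definition of $\hat\cF$ then gives $|P_f(Q)/P_{f_0}(Q)-1|\le Cb^2$. By Lemma \ref{lem:grad}, $\|D\log f-g_0\|_A\le Cb$ for all $f\in\hat\cF$. Theorem \ref{thm:stable}(a), applied on the interior of $A$, yields $\sup_K\hat\rho\le Cb^{1/2}$.

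(b) Let $\varphi$ be as in Theorem \ref{thm:sharp}, with a small fixed $\delta$ and $r=an^{-1/(d+8)}$. The density $f\propto f_0e^\varphi$ belongs to $\cF$, so $\Pr_f(\rho\ge r)\ge1-\alpha$. Its chi-square divergence from $f_0$ is at most $C\int\varphi^2f_0\le Cr^{d+8}$. So the total variation distance between $\Pr_f$ and $\Pr_{f_0}$ is at most $(\exp(Ca^{d+8})-1)^{1/2}$. This is less than $\eps$ for small $a$.

(c) Let $r$ and $\varphi_k$ be as in Theorem \ref{thm:remove}. For small $\delta$, the densities $f_k\propto f_0e^{\varphi_k}$ belong to $\cF$, because (A1) and (A2) are strict near $x_0$. So $\Pr_{f_k}(\rho\ge r)\ge1-\alpha$ for all $k$. For fixed $n$, $\Pr_{f_k}$ converges to $\Pr_{f_0}$ in total variation, and the claim follows.
\end{proof}

\end{document}
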